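\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cts}{\mathrm{cts}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\Tinit}{\mathcal{T}_{\mathsf{init}}}
\newcommand{\Citer}{\mathcal{C}_{\mathsf{iter}}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Is Geometric Search Needed to Train Over-parameterized Neural Networks in Sublinear Time?}
\author{Claude}
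\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A direct gradient step on a two-layer network of width $m$, with $n$ inputs in $\R^d$, takes $\Theta(mnd)$ time. Song, Yang and Zhang (NeurIPS 2021) showed that a network with shifted ReLU activation can be trained to zero loss at a cost per iteration that is sublinear in $m$. Their proof follows the active neurons through training with half-space reporting data structures. We give a short, self-contained proof in which the neurons to be evaluated are chosen once, before training.
\begin{itemize}
\item In fixed dimension, discard each neuron whose initial weight has norm below the threshold. This takes $O(md)$ time, changes no iterate, and brings the cost per iteration to $\wt{O}(m^{3/4}nd)$. Both of their running time bounds follow.
\item In arbitrary dimension, a fixed list of input--neuron pairs, built in $O(mnd)$ time, gives $O(m^{3/4}nd)$ per iteration.
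\end{itemize}
Convergence follows from one induction and one geometric estimate, both adapted from work on the unshifted ReLU. Hoeffding's inequality is the only result we import.
\end{abstract}

\section{Introduction}

The time needed to train a neural network is the number of iterations multiplied by the cost of each. For a two-layer network with $m$ neurons and $n$ inputs in $\R^d$, the second factor is normally $\Theta(mnd)$. Song, Yang and Zhang \cite{syz21} lowered it by giving the ReLU a threshold $b=\Theta(\sqrt{\log m})$, so that few neurons fire on any input. Their main theorem says that gradient descent (GD) still drives the loss to zero, and that an iteration costs $\wt{O}(m^{1-\Theta(1/d)}nd)$ after preprocessing the weights, or $\wt{O}(m^{3/4+o(1)}nd)$ after preprocessing the data. We restate it as Theorem~\ref{thm:syz}.

Their proof locates the firing neurons at each step with the range searching structures of Agarwal, Eppstein and Matou\v{s}ek \cite{aem92}. It also has to bound the number of these neurons at every step, so the running time analysis rests on the convergence analysis. This leads us to ask:
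\begin{center}
{\it Can the theorem be proved without searching for the firing neurons?}
\end{center}

It can. Our contributions are the following.
\begin{itemize}
\item We prove both running time bounds with a single test on the norms of the initial weights (Lemma~\ref{lem:time1}). The proof takes a few lines and does not depend on convergence.
\item We give short, complete proofs of the spectral gap and of linear convergence. The resulting Theorem~\ref{thm:main1} covers the thresholds, widths, step size and rate of Theorem~\ref{thm:syz}.
\item A few more lines remove the restriction to fixed dimension (Theorem~\ref{thm:main2}). This part is not needed for Theorem~\ref{thm:syz}.
\end{itemize}

\paragraph{Acceleration via search data structures.}
Half-space reporting has since been applied to stochastic gradient descent \cite{qsy23} and to adversarial training \cite{gqsw24}. The closest simplification we know is due to Alman, Liang, Song, Zhang and Zhuo \cite{als+23}, who replace it by binary trees of inner products that are updated during training. Their method works in any dimension with $O(mnd)$ preprocessing, but an iteration costs $\wt{O}(m^{4/5}n^2d)$, a factor $n$ more than in \cite{syz21}. Theorem~\ref{thm:main2} removes that factor.

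The principles behind our two preprocessing steps are old. It is well known that a dead ReLU stays dead \cite{lssk20}, and provably inactive units are removed in lossless compression \cite{skr20}. Our list of pairs is a neighbor list in the sense of Verlet \cite{v67}. What we have not seen before is the observation that these principles give the bounds of \cite{syz21}.

\paragraph{Convergence of wide networks.}
The induction that couples decay of the error with small movement of the weights comes from \cite{dzps19}; see also \cite{sy19}. Yang, Jiang, Zhang, Liang and Wang \cite{yjz+24} sharpened the convergence analysis of \cite{syz21} in a model with trainable biases. We use their estimate of the probability that a neuron flips, and our width, expressed through the spectral gap, matches theirs. Analyzing a step through the Jacobian averaged along it is the method of Oymak and Soltanolkotabi \cite{os19,os20}. Our spectral gap proof carries the disjoint ``gradient regions'' of Zou and Gu \cite{zg19} over to hyperplanes that miss the origin. For $b=0$ sharper gaps are known; see \cite[Remark 4.7]{brs26} and the reference there.

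\section{Challenges and Techniques}

\paragraph{Challenge 1: How to find the firing neurons?}
On a given input, at most about an $e^{-b^2/2}$ fraction of the neurons fire. Which ones they are depends on the input and on the iteration.

\paragraph{Solution 1}
A neuron with $\|w_r\|_2<b$ fires on no unit vector, so it never moves. In fixed dimension, the norm of a Gaussian vector has the same tail as one coordinate, up to a power of $b$. The remaining neurons therefore make up only an $\wt{O}(e^{-b^2/2})$ fraction, and we can afford to evaluate all of them on all inputs. This replaces both data structures and the analysis of sparsity during training.

\paragraph{Challenge 2: How to handle neurons that cross the threshold?}
In \cite{syz21}, the change in the loss is split into four terms, which are bounded with the help of a kernel perturbation lemma and a second kernel for the flipping neurons.

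\paragraph{Solution 2}
We give each neuron its secant slope over the step, so that the error obeys an exact linear recursion. The secant, current and initial slopes agree except on pairs that start near the threshold. A single count of those pairs controls the whole step.

\paragraph{Challenge 3: How to bound the spectral gap?}
The argument of \cite{syz21}, which \cite{yjz+24} invokes to justify its gap assumption, combines a Hadamard product inequality with a shifted small-ball inequality. It uses only the largest coordinate of a test vector $v$.

\paragraph{Solution 3}
The quadratic form at $v$ is the mean square of a function that jumps by $v_ix_i$ across the $i$-th threshold hyperplane. Such a function cannot be small on both sides. We add up these contributions over $n$ disjoint slabs.

\section{Preliminaries}

\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Throughout, $g\sim\N(0,1)$ has density $\varphi$, the threshold is $b\ge0$, and
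\[
q:=e^{-b^2/2}.
\]
Logarithms are natural, and $\wt{O},\wt{\Omega}$ suppress polylogarithmic factors. Preprocessing time is $\Tinit$, and expected cost per iteration is $\Citer$.

Section~\ref{sec:problem} sets up the model and states the theorem to be proved. Section~\ref{sec:tools} lists the tools.

\subsection{Problem Formulation}\label{sec:problem}

The data are $n\ge2$ unit vectors $x_i\in\R^d$ with labels $|y_i|\le1$. Any other constant bound on the labels changes only the constant in the width. We assume
\[
\delta:=\min_{i\ne j}\min\{\|x_i-x_j\|_2,\|x_i+x_j\|_2\}>0 .
\]
Then $\delta\le\sqrt2$, and $1-\langle x_i,x_j\rangle^2\ge1-|\langle x_i,x_j\rangle|\ge\delta^2/2$ for $i\ne j$. The failure probability is $\rho\in(0,1/2]$.

\begin{definition}[Network and gradient descent]
For $r\in[m]$, draw $w_r(0)\sim\N(0,I_d)$ and a uniform sign $a_r$, all independently. With $\sigma_b(s):=\max\{s-b,0\}$, the predictions and the error at time $t$ are
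\[
u_i(t):=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma_b(\langle w_r(t),x_i\rangle),\qquad \err(t):=y-u(t).
\]
GD on the loss $\frac12\|\err\|_2^2$ with step size $\eta$ is
\begin{equation}\label{eq:gd}
w_r(t+1)=w_r(t)+\frac{\eta a_r}{\sqrt m}\sum_{i=1}^n\err_i(t)\,x_i\,\mathbf 1_{\langle w_r(t),x_i\rangle\ge b}.
\end{equation}
The pair $(i,r)$ \emph{fires} at time $t$ if $\langle w_r(t),x_i\rangle\ge b$.
\end{definition}

\begin{definition}[Shifted kernel]
Let
\[
H^{\cts}_{i,j}:=\E_{w\sim\N(0,I_d)}\big[\langle x_i,x_j\rangle\mathbf 1_{\langle w,x_i\rangle\ge b}\mathbf 1_{\langle w,x_j\rangle\ge b}\big],\qquad \lambda:=\lambda_{\min}(H^{\cts}).
\]
The matrix $H^{\dis}$ has the average over $w_1(0),\dots,w_m(0)$ in place of the expectation.
\end{definition}

\begin{theorem}[{\cite[Theorem E.2, with the parameters of Corollary E.1 and Lemma D.9]{syz21}}]\label{thm:syz}
Fix $d$. Let $\alpha\in(0,1]$, $b=\sqrt{0.5(1-\alpha)\log m}$, $\eta=\lambda/(4n^2)$ and $m^\alpha=\Omega(\delta^{-4}n^{10}\log^4(n/\rho))$. With probability at least $1-\rho$,
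\begin{equation}\label{eq:rate}
\|\err(t)\|_2^2\le(1-\eta\lambda/2)^t\,\|\err(0)\|_2^2
\end{equation}
for all $t\ge0$. The iterates can be computed with
\begin{itemize}
\item[(i)] $\Tinit=O_d(m\log m)$ spent on the weights and $\Citer=\wt{O}(m^{1-\Theta(1/d)}nd)$, for $\alpha=1-1/\Theta(d)$;
\item[(ii)] $\Tinit=O(n^d)$ spent on the data and $\Citer=\wt{O}(m^{(3+\alpha)/4}nd)$.
\end{itemize}
\end{theorem}

In (ii), small $\alpha$ gives the exponent written $3/4+o(1)$ in \cite{syz21}, and $\alpha=1/5$ gives the exponent $4/5$ of their informal statement. The $O(n^d)$ in (ii) excludes drawing the weights and making one initial pass over them \cite[Lemma 4.2]{syz21}.

\subsection{Probability Tools}\label{sec:tools}

\begin{lemma}[Hoeffding \cite{h63}]\label{lem:hoeffding}
An average of $m$ independent random variables in $[-1,1]$ differs from its mean by more than $\tau>0$ with probability at most $2e^{-m\tau^2/2}$.
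\end{lemma}

\begin{fact}\label{fact:gauss}
If $|s|\le\frac1{7(1+b)}$, then $q/3\le\varphi(b+s)\le q/2$. Also, $\lambda\le q/(1+b)$.
\end{fact}
\begin{proof}
We have $\varphi(b+s)=q\,e^{-bs-s^2/2}/\sqrt{2\pi}$, and $|bs+s^2/2|\le1/7$ in the given range. Integrating the same formula over $s\ge0$, with either term of the exponent dropped, gives $\lambda\le H^{\cts}_{1,1}=\Pr[g\ge b]\le q/(2\max\{1,b\})\le q/(1+b)$.
\end{proof}

\section{Training Neural Network on a Fixed Set of Pairs}

Algorithm~\ref{alg:train} runs GD using only the pairs in a set $P\subseteq[n]\times[m]$. An iteration costs $O(d|P|+n)$. A pair that does not fire contributes nothing to $u(t)$ or to Eq.~\eqref{eq:gd}. By induction on $t$, the algorithm therefore reproduces GD exactly whenever $P$ contains every pair that ever fires under GD.

We give two choices of $P$. Both lemmas assume $qm\ge1$, which the width in our theorems guarantees.

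\begin{algorithm}[ht]
\caption{Gradient descent on a fixed set of pairs}\label{alg:train}
\begin{algorithmic}[1]
\Procedure{Train}{$\{(x_i,y_i)\}_{i\in[n]},\{(w_r,a_r)\}_{r\in[m]},P$}
\For{$t=0\to T-1$}
\State $h_{i,r}\gets\langle w_r,x_i\rangle$ for $(i,r)\in P$
\State $u_i\gets m^{-1/2}\sum_{r:(i,r)\in P}a_r\sigma_b(h_{i,r})$ for $i\in[n]$
\State $w_r\gets w_r+\eta m^{-1/2}a_r(y_i-u_i)x_i$ for each $(i,r)\in P$ with $h_{i,r}\ge b$
\EndFor
\State \Return $w_1,\dots,w_m$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Weights Preprocessing}

While drawing the weights, record the set $A$ below. This takes $O(md)$ time, and only $A$ needs to be stored:
\[
A:=\{r\in[m]:\|w_r(0)\|_2\ge b\},\qquad P_1:=[n]\times A .
\]

\begin{lemma}[Running time part of Theorem~\ref{thm:main1}]\label{lem:time1}
With $P=P_1$, Algorithm~\ref{alg:train} reproduces GD for every initialization, and $\Citer=O((1+b^2)^{d/2}\,qmnd)$.
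\end{lemma}
\begin{proof}
If $\|w_r(t)\|_2<b$, then $\langle w_r(t),x_i\rangle<b$ for all $i$, and so $w_r(t+1)=w_r(t)$. Thus a neuron outside $A$ never fires.

For $w\sim\N(0,I_d)$ and $0\le\theta<1$ we have $\E[e^{\theta\|w\|_2^2/2}]=(1-\theta)^{-d/2}$. Markov's inequality with $\theta=b^2/(1+b^2)$ gives
\[
\frac{\E|A|}{m}=\Pr[\|w\|_2\ge b]\le(1+b^2)^{d/2}e^{-\theta b^2/2}\le\sqrt e\,(1+b^2)^{d/2}q. \qedhere
\]
\end{proof}

\subsection{Weights and Data Preprocessing}

When $d$ is large, we can remove the factor $(1+b^2)^{d/2}$ by looking at the data once. Let
\[
P_2:=\Big\{(i,r)\in P_1:\langle w_r(0),x_i\rangle\ge b-\tfrac1{1+b}\Big\}.
\]
Building this list from $A$ takes $O(|A|nd)\le O(mnd)$ time.

\begin{lemma}[Running time part of Theorem~\ref{thm:main2}]\label{lem:time2}
With $P=P_2$, Algorithm~\ref{alg:train} has $\Citer=O(qmnd)$. It reproduces GD provided that the GD iterates satisfy
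\begin{equation}\label{eq:stay}
\|w_r(t)-w_r(0)\|_2\le\tfrac1{1+b}\qquad\text{for all $r$ and $t$}.
\end{equation}
\end{lemma}
\begin{proof}
A pair that ever fires lies in $P_1$, and under Eq.~\eqref{eq:stay} it lies in $P_2$. Markov's inequality for $e^{bg}$ gives $\E|P_2|\le mn\Pr[g\ge b-\frac1{1+b}]\le mn\,e^{-b^2/2+b/(1+b)}\le3qmn$.
\end{proof}

\section{Convergence of the Algorithm}

It remains to show that GD itself converges. We first need the kernel to be positive definite. The following bound is proved in Appendix~\ref{app:gap}.

\begin{proposition}[Spectral gap]\label{prop:gap}
For every $b\ge0$, $\displaystyle\ \lambda\ge\frac{q\,\delta}{60\,n(1+b)}$.
\end{proposition}

The next lemma, proved in Appendix~\ref{app:conv}, turns a gap into a linear rate.

\begin{lemma}[Convergence part of Theorems~\ref{thm:main1} and~\ref{thm:main2}]\label{lem:conv}
Let $0<\eta\le1/n$ and
\[
m\ge q^2(96n/\lambda)^4\log(n/\rho).
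\]
With probability at least $1-\rho$, Eqs.~\eqref{eq:rate} and~\eqref{eq:stay} hold for all $t\ge0$.
\end{lemma}

\section{Main Results}

Both theorems assume $0<\eta\le1/n$ and, for a large enough absolute constant $C$,
\begin{equation}\label{eq:width}
m\ge C\,e^{b^2}(1+b)^4\,\delta^{-4}n^8\log(n/\rho).
\end{equation}
Appendix~\ref{app:combine} assembles them from the statements above, and deduces Theorem~\ref{thm:syz} from the first.

\begin{theorem}[Main result I]\label{thm:main1}
Algorithm~\ref{alg:train} with $P=P_1$ computes the GD iterates, with
\[
\Tinit=O(md),\qquad\Citer=O\big((1+b^2)^{d/2}e^{-b^2/2}\,mnd\big).
\]
With probability at least $1-\rho$, the loss tends to zero at the rate in Eq.~\eqref{eq:rate}.
\end{theorem}

The second theorem spends more on preprocessing and is linear in $d$.

\begin{theorem}[Main result II]\label{thm:main2}
Algorithm~\ref{alg:train} with $P=P_2$ has
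\[
\Tinit=O(mnd),\qquad\Citer=O\big(e^{-b^2/2}\,mnd\big),
\]
with constants independent of $d$. With probability at least $1-\rho$, it computes the GD iterates and the loss tends to zero at the rate in Eq.~\eqref{eq:rate}.
\end{theorem}

For example, take $b=\sqrt{2\beta\log m}$ with a fixed $0\le\beta<1/2$. Then $m=\wt{\Omega}((\delta^{-4}n^8)^{1/(1-2\beta)})$ suffices, and $e^{-b^2/2}m=m^{1-\beta}$. The choices $\beta=1/5$ and $\beta=1/4$ give the exponents $4/5$ and $3/4$.

\section{Discussion and Limitations}

In fixed dimension, the speedup of \cite{syz21} has a simple cause: all but $\wt{O}(qm)$ of the neurons vanish on the whole unit sphere and never move. The factor $(1+b^2)^{d/2}$ in Theorem~\ref{thm:main1} remains $m^{o(1)}$ as long as $d=o(\log m/\log\log m)$.

For larger $d$ we rely on Theorem~\ref{thm:main2}, which needs the weights to stay near their initial values. It does not detect firing neurons under arbitrary updates, the problem for which \cite{als+23} proves a conditional lower bound. Search structures may still be useful when the weights travel far. We have not optimized constants, and we do not treat the separate quantum results of \cite{syz21}.

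\appendix

\paragraph{Roadmap.}
Appendix~\ref{app:conv} proves convergence. Appendix~\ref{app:combine} derives the main theorems and Theorem~\ref{thm:syz}. Appendix~\ref{app:gap}, which is independent of the other two, proves the spectral gap.

\section{Convergence Analysis}\label{app:conv}

Set
\[
\ell:=\log(n/\rho)>1,\qquad\tau:=\frac{\lambda}{96n},\qquad R:=\frac{\tau}{q}.
\]
The width assumed in Lemma~\ref{lem:conv} is $m\ge\ell/(\tau R)^2$, and Fact~\ref{fact:gauss} gives $R\le\frac1{96(1+b)}$. Call a pair $(i,r)$ \emph{borderline} if $|\langle w_r(0),x_i\rangle-b|\le R$.

\subsection{The initialization}

\begin{claim}\label{clm:init}
With probability at least $1-\rho$, all of the following hold:
\begin{itemize}
\item[(a)] $\lambda_{\min}(H^{\dis})\ge3\lambda/4$;
\item[(b)] at most $\lambda m/48$ pairs are borderline;
\item[(c)] $\|\err(0)\|_2\le3\sqrt{n\ell}$.
\end{itemize}
\end{claim}
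\begin{proof}
By Fact~\ref{fact:gauss}, a pair is borderline with probability at most $2R\cdot q/2=\tau$. Apply Lemma~\ref{lem:hoeffding} to the $n^2$ entries of $H^{\dis}$ and, for each $i$, to the fraction of $r$ for which $(i,r)$ is borderline. Since $m\tau^2\ge\ell/R^2\ge8\ell$, all these averages are within $\tau$ of their means, except with probability $4n^2e^{-4\ell}\le\rho/2$. In that case $\|H^{\dis}-H^{\cts}\|\le n\tau\le\lambda/4$, and at most $2\tau mn=\lambda m/48$ pairs are borderline. This gives (a) and (b).

For (c), use $0\le\sigma_b(g)\le|g|$ and average over the signs $a_r$. For every real $\theta$,
\[
\E[e^{\theta u_i(0)}]=\big(\E\cosh(\theta\sigma_b(g)/\sqrt m)\big)^m\le\big(\E\cosh(\theta g/\sqrt m)\big)^m=e^{\theta^2/2}.
\]
By Markov's inequality with $\theta=\pm2\sqrt\ell$, we have $|u_i(0)|\le2\sqrt\ell$ for all $i$, except with probability $2ne^{-2\ell}\le\rho/2$. Since $|y_i|\le1$, this gives (c).
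\end{proof}

\subsection{The induction}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
Assume (a)--(c); the rest is deterministic. Suppose Eq.~\eqref{eq:rate} holds at times $0,\dots,t$, as it does for $t=0$.

\medskip\noindent\textbf{The weights stay close.}
By Eq.~\eqref{eq:gd}, step $k$ moves each weight by at most $\eta\sqrt{n/m}\,\|\err(k)\|_2$. We have $\sqrt{1-\eta\lambda/2}\le1-\eta\lambda/4$. So by (c), the distance that each weight travels up to time $t+1$ is at most
\begin{equation}\label{eq:move}
\eta\sqrt{\frac nm}\sum_{k=0}^{t}\Big(1-\frac{\eta\lambda}4\Big)^k\cdot3\sqrt{n\ell}\ \le\ \frac{12n\sqrt\ell}{\lambda\sqrt m}\ =\ \frac{\sqrt\ell}{8\tau\sqrt m}\ \le\ R .
\end{equation}

\noindent\textbf{An exact recursion.}
Stack the weights into a vector $W\in\R^{md}$. For $S\in\R^{n\times m}$, let $J(S)$ be the $n\times md$ matrix whose $(i,r)$ block is $m^{-1/2}a_rS_{i,r}x_i^\top$. The map $J$ is linear, and
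\begin{equation}\label{eq:J}
\|J(S)\|\le\|J(S)\|_F=\|S\|_F/\sqrt m .
\end{equation}
Let $S(k)$ be the $0/1$ matrix of the pairs that fire at time $k$. Let $\ov S_{i,r}\in[0,1]$ be the secant slope of $\sigma_b$ between $\langle w_r(t),x_i\rangle$ and $\langle w_r(t+1),x_i\rangle$, or $S(t)_{i,r}$ if these coincide. Put $J_k:=J(S(k))$, $K:=J(\ov S)$ and $v:=\err(t)$. Then $W(t+1)-W(t)=\eta J_t^\top v$ and $u(t+1)-u(t)=K(W(t+1)-W(t))$. Hence
\[
\err(t+1)=v-\eta KJ_t^\top v .
\]

\noindent\textbf{The error contracts.}
By Eq.~\eqref{eq:move}, a pair that is not borderline stays strictly on one side of the threshold up to time $t+1$. So $S(0)$, $S(t)$ and $\ov S$ differ only at borderline pairs, and there by at most $1$. With $\kappa:=\sqrt{\lambda/48}$, part (b) and Eq.~\eqref{eq:J} give
\[
\|K-J_0\|\le\kappa,\qquad\|K-J_t\|\le\kappa,\qquad\|K\|^2\le n\le1/\eta .
\]
Since $J_0J_0^\top=H^{\dis}$, part (a) gives $\|J_0^\top v\|_2\ge6\kappa\|v\|_2$, and so $\|K^\top v\|_2\ge5\kappa\|v\|_2$. Expanding and then completing the square,
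\begin{align*}
\|\err(t+1)\|_2^2
&\le\|v\|_2^2-2\eta\langle K^\top v,J_t^\top v\rangle+\eta\|J_t^\top v\|_2^2\\
&=\|v\|_2^2-\eta\|K^\top v\|_2^2+\eta\|(K-J_t)^\top v\|_2^2\\
&\le(1-24\eta\kappa^2)\|v\|_2^2=(1-\eta\lambda/2)\|v\|_2^2 .
\end{align*}
This proves Eq.~\eqref{eq:rate} at time $t+1$. Therefore Eq.~\eqref{eq:move} holds for all $t$, and Eq.~\eqref{eq:stay} follows from $R\le1/(1+b)$.
\end{proof}

\section{Combining the Parts}\label{app:combine}

\begin{proof}[Proof of Theorems~\ref{thm:main1} and~\ref{thm:main2}]
By Proposition~\ref{prop:gap},
\[
q^2(96n/\lambda)^4\le(96\cdot60)^4\,e^{b^2}(1+b)^4\delta^{-4}n^8 .
\]
So Eq.~\eqref{eq:width} implies the hypothesis of Lemma~\ref{lem:conv}. It also implies $qm\ge1$. Now combine Lemma~\ref{lem:conv} with Lemma~\ref{lem:time1} or Lemma~\ref{lem:time2}, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:syz}]
Here $\eta=\lambda/(4n^2)\le1/n$ and $m=e^{2b^2}m^\alpha$. Since $e^{b^2}=\Omega((1+b)^4)$, the assumption on $m^\alpha$ implies Eq.~\eqref{eq:width}, and Theorem~\ref{thm:main1} applies. For fixed $d$, the factor $(1+b^2)^{d/2}$ is polylogarithmic in $m$, and $qm=m^{(3+\alpha)/4}$. Thus
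\[
\Citer=\wt{O}(m^{(3+\alpha)/4}nd).
\]
This is the bound in (ii), and for $\alpha=1-1/\Theta(d)$ it is the bound in (i). The only preprocessing is the computation of $m$ norms. It takes $O(md)$ time, the same order as drawing the weights, and no time is spent on the data.
\end{proof}

\begin{remark}[The original implementations]
The bounds for Algorithms 2 and 3 of \cite{syz21} themselves also follow, given the data structures that they call. For $N$ points in fixed dimension, output size $k$ and any fixed $\epsilon>0$, these have the following costs (\cite{aem92}, as stated in \cite[Corollary B.6]{syz21}). The first is built in $O(N\log N)$ time, with query time $O(N^{1-1/\lfloor d/2\rfloor+\epsilon}+k)$ and amortized update time $O(\log^2N)$. The second is built in $O(N^{\lfloor d/2\rfloor+\epsilon})$ time, with query time $O(\log N+k)$.

Let $k_t$ be the number of pairs that fire at time $t$. Since $e^{b^2}=\Omega((1+b)^6)$, the width in Theorem~\ref{thm:syz} gives Eq.~\eqref{eq:width} even with $\rho q$ in place of $\rho$. By Lemmas~\ref{lem:time2} and~\ref{lem:conv}, $\E[k_t]\le\E|P_2|+\rho qmn\le4qmn$. In one iteration, their Algorithm 2 makes $n$ queries and at most $2k_t$ updates to the first structure, with $N=m$. Their Algorithm 3 makes at most $k_t$ queries to the second, with $N=n$. The output and the remaining work cost $O(d(n+k_t+k_{t+1}))$. Adding these costs gives (i) and (ii).
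\end{remark}

\section{The Spectral Gap under Data Separation}\label{app:gap}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Fix $v\in\R^n$ and let $G(w):=\sum_{j=1}^n v_jx_j\mathbf 1_{\langle w,x_j\rangle\ge b}$. Then $v^\top H^{\cts}v=\E\|G(w)\|_2^2$ for $w\sim\N(0,I_d)$. Put
\[
\gamma:=\frac{\delta}{5n(1+b)}\le\frac1{7(1+b)} .
\]

\noindent\textbf{Disjoint slabs.}
For a given $i$, write $w=z+sx_i$ with $s:=\langle w,x_i\rangle-b$. Then $z$ and $s$ are independent, and $s$ has density $\varphi(b+s)$. Call $z$ \emph{clear} if $|\langle z,x_j\rangle-b|>2\gamma$ for all $j\ne i$. Each such $\langle z,x_j\rangle$ is Gaussian with variance $1-\langle x_i,x_j\rangle^2\ge\delta^2/2$, so its density is at most $1/(\delta\sqrt\pi)$. By a union bound,
\[
\Pr[z\text{ is clear}]\ge1-\frac{4n\gamma}{\delta\sqrt\pi}\ge\frac12 .
\]
Let $\mathcal E_i$ be the event that $z$ is clear and $|s|\le\gamma$. On $\mathcal E_i$, the only index $j$ with $|\langle w,x_j\rangle-b|\le\gamma$ is $j=i$. So $\mathcal E_1,\dots,\mathcal E_n$ are disjoint.

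\medskip\noindent\textbf{The jump across a slab.}
Fix a clear $z$. As $s$ runs over $[-\gamma,\gamma]$, only the $i$-th indicator in $G$ changes. So $G$ equals some vector $p$ for $s\in[-\gamma,0)$, and equals $p+v_ix_i$ for $s\in[0,\gamma]$. Each of these intervals has probability at least $\gamma q/3$ by Fact~\ref{fact:gauss}, and $\|p\|_2^2+\|p+v_ix_i\|_2^2\ge v_i^2/2$. Averaging over $z$ and summing over $i$,
\[
v^\top H^{\cts}v\ \ge\ \sum_{i=1}^n\E\big[\|G(w)\|_2^2\,\mathbf 1_{\mathcal E_i}\big]\ \ge\ \sum_{i=1}^n\frac12\cdot\frac{\gamma q}3\cdot\frac{v_i^2}2\ =\ \frac{q\,\delta}{60\,n(1+b)}\|v\|_2^2 . \qedhere
\]
\end{proof}

\begin{remark}[Comparison with the original gap]
For $b\le n$, the range of \cite[Lemma D.9]{syz21}, Proposition~\ref{prop:gap} implies the bound $\lambda\ge q\delta/(100n^2)$ of \cite[Theorem F.1]{syz21}. That bound is stated there for all $b\ge0$, but some restriction is needed, because $\lambda\le q/(1+b)$. Substituting it into their Lemma D.9 also produces $n^{12}$ in the width, where their Corollary E.1 has $n^{10}$. Since Eq.~\eqref{eq:width} asks only for $n^8$, our proof covers the width as they state it.
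\end{remark}

\end{document}
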